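# A Short Proof of Change Point Localization in Dynamic Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the localization theorem of Wang et al. (2025) for dynamic multilayer random dot product graphs. One least squares lemma analyzes both stages of their algorithm, and one matrix inequality analyzes its tensor estimator. Together they give a short proof that uses only textbook results. The theorem as printed is false, and we give two counterexamples. We prove its conclusion, with the same rate and threshold range, after adding two conditions, neither of which can be dropped. We also prove it under exactly the printed hypotheses when two input ranks are enlarged.

## 1 Introduction

A multilayer network records several kinds of ties among one set of nodes, such as the routes that different airlines fly between the same airports. When such a network is observed repeatedly, a basic task is to find the times at which its distribution changes.

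For single-layer networks, Wang et al. (2021) combined binary segmentation with a low-rank refinement. For multilayer random dot product graphs (Jones and Rubin-Delanchy, 2020), Wang et al. (2023) studied online detection. The offline problem was taken up by Wang et al. (2025). Their procedure runs seeded binary segmentation (Kovács et al., 2023) and then projects the data onto a direction obtained by tensor heteroskedastic principal component analysis (TH-PCA; Han et al., 2022). Their Theorem 1 asserts that a jump of size $\kappa_k$ is located within $O(\kappa_k^{-2}\log T)$ time points.

The only proof known to us is the original one. It imports Lemmas S.4 and S.5 of Wang et al. (2021) for the first stage, Lemma 12 of Wang et al. (2017) for the second, and Theorem 4 and Lemma 5 of Wang et al. (2023) for TH-PCA. In this paper we replace all of these by direct arguments. We work from the arXiv text of Wang et al. (2025) and make no claim about the proceedings version.

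### 1.1 List of contributions

First, Lemma 4 locates the maximizer of a noisy CUSUM statistic in any dimension and with any number of change points. It serves both stages. Its proof moves the split to the two neighboring change points, keeps the fitted jump fixed, and averages the two comparisons. This replaces the analysis of the population CUSUM curve that originates with Venkatraman (1992); see also Kovács et al. (2020). The least squares view of CUSUM statistics is standard (e.g. Fryzlewicz, 2014; Baranowski et al., 2019). So are freezing a fit while moving the split (e.g. Kaul et al., 2019) and assessing a projection by its angle to the jump (Wang and Samworth, 2018).

Second, Lemma 5 bounds the signal lost by heteroskedastic PCA (H-PCA). It needs no eigengap and holds after any number of iterations. The closest results are the subspace bounds of Zhang et al. (2022) and, for modified algorithms, those of Zhou and Chen (2023) and Li and Shkolnik (2024). We start from the fact, classical in factor analysis, that diagonal imputation is alternating least squares.

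Lastly, we show that the printed statement needs repair, so we cannot prove it verbatim. One counterexample builds on the observation of Zhang et al. (2022) that deleting the diagonal hides a spiky signal. In the other, the signal is spread over many nodes. The repaired theorem covers every case in which the TH-PCA bound quoted in the original proof is valid.

### 1.2 Notation and organization

Write $[p]=\{1,\dots,p\}$. The entrywise inner product and its norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathrm F}$. We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\sigma_i$ for the $i$th largest singular value. A square matrix splits as $H=\operatorname{diag}(H)+\operatorname{off}(H)$.

Tensors have dimensions $(p_1,p_2,p_3)=(n,n,L)$. The matrix $\mathcal M_j(\mathbf M)$ has the $p_j$ vectorized mode-$j$ slices of $\mathbf M$ as its rows, and $\times_j$ is multiplication along mode $j$.

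Constants $C,c>0$ may change between lines and depend only on the constants in the hypotheses. The notation $o(\cdot)$ refers to $T\to\infty$, uniformly in all other parameters. A probability bound $1-C/T$ is trivial for bounded $T$, so we always take $T$ large.

Section 2 states the model, the algorithm and the results. Section 3 concludes, and the proofs are in the Appendix.

## 2 Change point localization

### 2.1 Problem formulation

**Definition 1** (Dynamic multilayer random dot product graph, D-MRDPG). Let $X=(X_1,\dots,X_n)^\top\in\mathbb R^{n\times d}$ and $W_{(l)}(t)\in\mathbb R^{d\times d}$, for $l\in[L]$ and $t\in[T]$, be such that
$$\mathbf P_{i,j,l}(t)=X_i^\top W_{(l)}(t)X_j$$
lies in $[0,1]$ and is symmetric in $i,j$. A sequence $\{\mathbf A(t)\}$ is a D-MRDPG if $\mathbf A_{i,j,l}(t)=\mathbf A_{j,i,l}(t)\sim\mathrm{Bernoulli}(\mathbf P_{i,j,l}(t))$, independently over $i\le j$, $l$ and $t$. Let $Q(t)\in\mathbb R^{L\times d^2}$ have the vectorized $W_{(l)}(t)$ as its $l$th row.

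**Model 1.** The sequences $\mathbf A,\mathbf B,\mathbf A',\mathbf B'$ are independent copies of a D-MRDPG. There are integers $0=\eta_0<\dots<\eta_{K+1}=T$ such that $Q(t)\ne Q(t+1)$ exactly when $t\in\{\eta_1,\dots,\eta_K\}$. The spacing $\Delta=\min_k(\eta_k-\eta_{k-1})$ is at least $c_\Delta T$ for a constant $c_\Delta>0$, so $K\le1/c_\Delta$. Write
$$\mathbf P(\eta_{k+1})-\mathbf P(\eta_k)=\kappa_k\boldsymbol\Psi_k,\qquad\|\boldsymbol\Psi_k\|_{\mathrm F}=1,\qquad\kappa=\min_{k\in[K]}\kappa_k>0.$$

### 2.2 Change point localization algorithm

**Definition 2** (Seeded intervals). For a large constant $C_J$, these are the intervals
$$\big(\lfloor(i-1)T2^{-j}\rfloor,\ \lceil(i+1)T2^{-j}\rceil\big],\qquad 1\le j\le\lceil C_J\log_2T\rceil,\quad i\in[2^j-1].$$

**Definition 3** (CUSUM statistics). For a sequence $Y$ and $0\le s<t<e\le T$, let $v(t)=(t-s)(e-t)/(e-s)$ and
$$\widetilde Y^{s,e}(t)=\sqrt{v(t)}\,\Big\{\frac1{t-s}\sum_{s<u\le t}Y(u)-\frac1{e-t}\sum_{t<u\le e}Y(u)\Big\}.$$

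The squared coefficients of the $Y(u)$ sum to one, and
$$\tfrac12\min(t-s,e-t)\le v(t)\le\min(t-s,e-t).\tag{1}$$

**Algorithm 1** (Wang et al., 2025). The input is the four sequences and a threshold $\tau$.

**Stage I.** Trim each seeded interval $(\alpha',\beta']$ to
$$(\alpha,\beta]=\big(\lfloor\alpha'+(\beta'-\alpha')/64\rfloor,\ \lceil\beta'-(\beta'-\alpha')/64\rceil\big].$$
The routine $\mathrm{SBS}(s,e)$ maximizes $|\langle\widetilde{\mathbf A}^{\alpha,\beta}(t),\widetilde{\mathbf B}^{\alpha,\beta}(t)\rangle|$ over $(\alpha',\beta']\subseteq(s,e]$ and $\alpha<t<\beta$. If the maximum exceeds $\tau$, it records $t$ and calls $\mathrm{SBS}(s,t)$ and $\mathrm{SBS}(t,e)$. Run $\mathrm{SBS}(0,T)$. Denote the recorded points by $b_1<\dots<b_{\widetilde K}$, and put $b_0=0$ and $b_{\widetilde K+1}=T$.

**Stage II.** For each $k\in[\widetilde K]$, set $s=\lfloor(b_{k-1}+b_k)/2\rfloor$ and $e=\lceil(b_k+b_{k+1})/2\rceil$. Apply TH-PCA (Appendix A) to $\widetilde{\mathbf B'}^{s,e}(b_k)$, with ranks $(d,d,m)$, where $m=\operatorname{rank}\widetilde Q^{s,e}(b_k)$, and truncation level $\sqrt{v(b_k)}$. Call the result $\widehat{\mathbf P}_k$, put $\mathbf U_k=\widehat{\mathbf P}_k/\|\widehat{\mathbf P}_k\|_{\mathrm F}$, and output
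$$\widetilde\eta_k=\operatorname*{argmax}_{s<t<e}\big|\langle\mathbf U_k,\widetilde{\mathbf A'}^{s,e}(t)\rangle\big|.$$

For definiteness, ties go to the smallest index and $0/0=0$.

### 2.3 Theoretical guarantees

The first two assumptions are those of the original theorem.

**Assumption 1.** There are constants $C_{\rm gap}>0$ and $C_\sigma\ge1$ such that:

(i) $\sigma_d(X)\ge C_{\rm gap}\sqrt n$ and $\sigma_1(X)\le C_\sigma\sigma_d(X)$;

(ii) for all $s<t<e$, the nonzero singular values of $\widetilde Q^{s,e}(t)$ are at least $C_{\rm gap}$ and lie within a factor $C_\sigma$ of each other.

**Assumption 2.** With $m_{\max}=\max_{k\in[K+1]}\operatorname{rank}Q(\eta_k)$ and a large constant $C_{\rm SNR}$,
$$\kappa^2\Delta\ge C_{\rm SNR}^2\log^2(T)\,\big(n\sqrt L+d^2m_{\max}+nd+Lm_{\max}\big).$$

We need only one consequence of Assumption 1. Let $m_k\le2m_{\max}$ be the rank of $Q(\eta_{k+1})-Q(\eta_k)$. At $(s,t,e)=(\eta_{k-1},\eta_{k-1}+1,\eta_k+1)$, the matrix $\widetilde Q^{s,e}(t)$ is this difference times a nonzero scalar of modulus at most $1/\Delta$. Hence
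$$\kappa_k^2\ge\sigma_d(X)^4\,\|Q(\eta_{k+1})-Q(\eta_k)\|_{\mathrm F}^2\ge C_{\rm gap}^6\,m_kn^2\Delta^2.\tag{2}$$

To state the missing conditions, let $\chi_{k,j}$ be the sum of the fourth powers of the row norms of $\mathcal M_j(\boldsymbol\Psi_k)$. It is at most the largest squared row norm, and $\chi_{k,1}=\chi_{k,2}$ by symmetry. One can read $1/\chi_{k,1}$ as the effective number of nodes involved in the $k$th change.

**Assumption 3.** For a small constant $c_0>0$ and all $k\in[K]$,
$$d\,\chi_{k,1}\le c_0\qquad\text{and}\qquad d\,n\sqrt{L\log T}\le c_0\kappa_k^2\Delta.$$

This is often automatic. Since $\chi_{k,1}\le nL/\kappa_k^2$ and $d\le n$, both inequalities follow from (2) when $dL\le c\,nT^2$ for a small constant $c$.

**Theorem 1.** *Assume Model 1 and Assumption 2, and let*
$$c_{\tau,1}n\sqrt L\log^{3/2}(T)<\tau<c_{\tau,2}\kappa^2\Delta,$$
*where $c_{\tau,1}$ is a large constant and $c_{\tau,2}$ a small one.*

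*(i) Put $\gamma_k=|\langle\mathbf U_k,\boldsymbol\Psi_k\rangle|$. With probability at least $1-C/T$, we have $\widetilde K=K$ and $\gamma_k^2\kappa_k^2|\widetilde\eta_k-\eta_k|\le C\log T$ for all $k\in[K]$. This holds for any input ranks.*

*(ii) If Assumptions 1 and 3 also hold, then*
$$\mathbb P\Big\{\widetilde K=K\ \text{ and }\ |\widetilde\eta_k-\eta_k|\le C_\epsilon\frac{\log T}{\kappa_k^2}\ \text{ for all }k\in[K]\Big\}\ge1-\frac CT.\tag{3}$$

*(iii) If Assumption 1 holds and Stage II uses the ranks $(n,n,m)$, then (3) holds without Assumption 3.*

Wang et al. (2025) state (ii) without Assumption 3. Their proof quotes a TH-PCA error bound of order $o(\kappa\sqrt\Delta)$. Any such bound forces $\gamma_k\to1$, so part (i) gives their conclusion whenever that bound is valid.

By (2), Assumption 1 admits only very large jumps. The proof of (ii) uses it only to check the layer analogue of Assumption 3, in which $(d,\chi_{k,1})$ is replaced by $(m_k,\chi_{k,3})$. One may assume that analogue instead, and (3) then covers small jumps too.

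**Proposition 2.** *Delete either inequality from Assumption 3. Then there is a sequence of models with $T\to\infty$ that satisfies the remaining hypotheses of Theorem 1(ii), and along which the probability in (3) is bounded away from one for every $C_\epsilon$.*

## 3 Conclusion

Both stages of the procedure are governed by one least squares inequality. The tensor step only has to produce a direction at a bounded angle from the jump, and a monotonicity argument shows that it does so under Assumption 3. We have not treated the limiting distributions of Wang et al. (2025). They concern bounded jumps, which (2) excludes, so they call for a weaker form of Assumption 1.

# Appendix

Appendix A describes the tensor estimator. Appendix B proves Theorem 1, and Appendix C gives the counterexamples.

## A Additional algorithms

**Algorithm 2** (TH-PCA). The input is a tensor $\mathbf Y$, ranks $(r_1,r_2,r_3)$ and a level $w$. For $j\in[3]$, let $\Pi_j$ be the output of H-PCA on $\mathcal M_j(\mathbf Y)\mathcal M_j(\mathbf Y)^\top$ with rank $r_j$. Return
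$$\Pi\mathbf Y=\mathbf Y\times_1\Pi_1\times_2\Pi_2\times_3\Pi_3$$
with every entry truncated to $[-w,w]$.

**Algorithm 3** (H-PCA). The input is a matrix $\Sigma$ and a rank $r$. Start from $N_0=\operatorname{off}(\Sigma)$. Let $R_i$ be the rank-$r$ truncated singular value decomposition of $N_i$, and set $N_{i+1}=N_0+\operatorname{diag}(R_i)$. Return the orthogonal projection onto the $r$ leading left singular vectors of the last iterate.

Our results hold for any finite number of iterations, which may depend on the data.

## B Proof of Theorem 1

The proof is in Appendix B.1. The four results it uses are proved in Appendix B.2.

### B.1 Proof of Theorem 1

**Step 1. The working intervals.** Condition on $\mathbf A$ and $\mathbf B$, and assume the event of Proposition 3. Then $\widetilde K=K$ and $b_k=\eta_k+o(T)$ for all $k$. Since $K$ is bounded, it suffices to treat one $k$.

Its working interval $(s,e)$ contains no other change point, and $\eta_k$ is at least $\Delta/3$ from both ends. The averages of $\mathbf P$ after and before $b_k$ differ by $(1+o(1))\kappa_k\boldsymbol\Psi_k$. Thus $m=m_k$ and, by (1),
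$$\mathbf M:=\widetilde{\mathbf P}^{s,e}(b_k)=-\lambda\boldsymbol\Psi_k,\qquad\lambda\ge\kappa_k\sqrt{\Delta/7}.\tag{4}$$

**Step 2. Proof of (i).** Condition also on $\mathbf B'$. Apply Lemma 4 to the scalar sequences $Y(u)=Y'(u)=\langle\mathbf U_k,\mathbf A'(u)\rangle$. By Lemma 6(i), we may take $\nu=24\log T$. The mean of $Y$ has a jump of size $\delta=\gamma_k\kappa_k$ at $\eta_k$, and $t=\widetilde\eta_k$ maximizes $D$.

If $\delta^2\Delta\le500\nu$, the claim follows from $|t-\eta_k|\le T$. Otherwise, Lemma 4(i) gives
$$\tfrac32g(t)+2\nu\ge D(t)\ge D(\eta_k)\ge\delta^2\Delta/12-2\nu,$$
so $g(t)\ge\delta^2\Delta/20$. Since $g(t)\le\delta^2v(t)$, the point $t$ is at least $\Delta/20$ from $s$ and $e$. Lemma 4(ii) now gives $\delta^2|t-\eta_k|\le C\nu$.

**Step 3. Proof of (ii) and (iii).** It suffices to show that $\|\widehat{\mathbf P}_k-\mathbf M\|_{\mathrm F}\le\lambda/2$, because then $\gamma_k^2\ge3/4$.

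Write $\widetilde{\mathbf B'}^{s,e}(b_k)=\mathbf M+\mathbf Z$ and $M_j=\mathcal M_j(\mathbf M)$. For either choice of ranks, $\operatorname{rank}M_j\le r_j$. The entries of $\mathbf M$ lie within the truncation level, so truncation cannot increase the error. Inserting the projections one at a time gives
$$\|\widehat{\mathbf P}_k-\mathbf M\|_{\mathrm F}\le\|\Pi\mathbf Z\|_{\mathrm F}+\sum_{j:\,r_j<p_j}\|(I-\Pi_j)M_j\|_{\mathrm F}.$$

By (4) and Assumption 2, together with (2) in case (iii),
$$r_1r_2r_3+\sum_jp_jr_j\log T=o(\lambda^2).$$
Apply Lemma 5 and Lemma 6(iii)–(v) with $y=\log T$. With probability at least $1-C/T$, we get $\|\Pi\mathbf Z\|_{\mathrm F}=o(\lambda)$ and
$$\frac{\|(I-\Pi_j)M_j\|_{\mathrm F}^2}{\lambda^2}\le C\Big\{\sqrt{r_j\chi_{k,j}}+\frac{r_jn\sqrt{L\log T}}{\kappa_k^2\Delta}\Big\}+o(1).$$

For $j=3$ the right side is $o(1)$, since (2) and Assumption 2 give
$$m\chi_{k,3}\le mn^2/\kappa_k^2=o(1),\qquad mn\sqrt{L\log T}\le mn^2+mL\log T=o(\kappa_k^2\Delta).$$
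For $j=1,2$ it is at most $C\sqrt{c_0}+o(1)$ in case (ii), and these modes contribute nothing in case (iii). Taking $c_0$ small completes the proof. ∎

### B.2 Additional results

**Proposition 3.** *Under the hypotheses of Theorem 1(i), with probability at least $1-C/T$, Stage I returns $\widetilde K=K$ points, and*
$$|b_k-\eta_k|\le Cn\sqrt L\log(T)/\kappa_k^2=o(T)\qquad\text{for all }k\in[K].$$

*Proof.* By Lemma 6(i) and (ii), Lemma 4 applies to $(\mathbf A,\mathbf B)$ with $\nu=Cn\sqrt L\log T$. We work on its event. Note that $\nu=o(\tau)$ and $\nu=o(\kappa^2\Delta)$.

Call $t$ *accurate for* $\eta_k$ if $\kappa_k^2|t-\eta_k|\le C_1\nu$, where $C_1$ is chosen in Step 3. For $k\in\{0,K+1\}$, require $t=\eta_k$ instead. Consider a call $\mathrm{SBS}(s,e)$ with $s$ accurate for $\eta_i$ and $e$ accurate for $\eta_j$, where $i<j$. We show that it stops if $j=i+1$, and otherwise records a point accurate for some $\eta_k$ with $i<k<j$. The proposition then follows by induction.

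**Step 1. Stopping.** Let $\kappa_*=\max_{i<k<j}\kappa_k$, with $\kappa_*=0$ if $j=i+1$. Let $\mathbf P^\circ$ agree with $\mathbf P$ on $(\eta_i,\eta_j]$ and be extended constantly on both sides. Accuracy of $s$ and $e$ gives
$$\sum_{s<u\le e}\|\mathbf P(u)-\mathbf P^\circ(u)\|_{\mathrm F}^2\le2C_1\nu.$$
Any two averages of $\mathbf P^\circ$ differ by at most $K\kappa_*$ in norm. So for $s\le\alpha<t<\beta\le e$,
$$g^{\alpha,\beta}(t)\le2K^2\kappa_*^2\min(t-\alpha,\beta-t)+4C_1\nu.\tag{5}$$
If $j=i+1$, Lemma 4(i) shows that every statistic is $O(\nu)$. This is below $\tau$, so the call stops.

**Step 2. Detection.** Let $j>i+1$, and choose $i<k<j$ with $\kappa_k=\kappa_*$. Take the dyadic scale $h=T2^{-l}\in(\Delta/8,\Delta/4]$, and the seeded interval of this scale centered at the multiple of $h$ nearest to $\eta_k$.

Its ends are at distance between $h/2$ and $3h/2+1\le\Delta/2$ from $\eta_k$. It therefore lies in $(s,e]$ and contains no other change point. After trimming, both ends are still at least $h/4$ from $\eta_k$, so $g(\eta_k)\ge\kappa_*^2\Delta/64$ on the trimmed interval.

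Now let $(\alpha,t,\beta)$ be the triple selected by the call. Two applications of Lemma 4(i) give
$$|D^{\alpha,\beta}(t)|\ge\kappa_*^2\Delta/200,\qquad g^{\alpha,\beta}(t)\ge\kappa_*^2\Delta/400.\tag{6}$$
For $c_{\tau,2}\le1/200$, the point $t$ is recorded.

**Step 3. Localization.** By (5) and (6), $\min(t-\alpha,\beta-t)\ge\Delta/(1000K^2)$. Since $g^{\alpha,\beta}(t)>0$, the interval $(\alpha,\beta)$ contains a change point. By Lemma 4(ii) and (6), the one nearest to $t$, say $\eta_{k'}$, satisfies
$$\kappa_*^2|t-\eta_{k'}|\le C_1\nu$$
for a constant $C_1$ that depends only on $c_\Delta$.

The points $s,t,e$ are within $o(T)$ of $\eta_i,\eta_{k'},\eta_j$, and they are at least $cT$ apart. Hence $i<k'<j$. So $\kappa_{k'}\le\kappa_*$, and $t$ is accurate for $\eta_{k'}$. ∎

**Lemma 4.** *Let $Y=\mu+\varepsilon$ and $Y'=\mu+\varepsilon'$ be sequences in a Euclidean space $\mathbb H$, possibly dependent, where $\mu$ is deterministic and constant on each $(\eta_{k-1},\eta_k]$. Let $\nu>0$. Suppose that for each fixed $x\in\mathbb H^T$ and each $s<t<e$, each of the bounds*
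$$|\langle x,\varepsilon+\varepsilon'\rangle|\le\sqrt\nu\,\|x\|,\qquad|\langle\widetilde\varepsilon^{s,e}(t),\widetilde{\varepsilon'}^{s,e}(t)\rangle|\le\nu\tag{7}$$
*fails with probability at most $4T^{-6}$. Define*
$$D(t)=D^{s,e}(t)=\langle\widetilde Y^{s,e}(t),\widetilde{Y'}^{s,e}(t)\rangle,\qquad g(t)=g^{s,e}(t)=\|\widetilde\mu^{s,e}(t)\|^2.$$
*With probability at least $1-C/T$, the following hold for all $s<t<e$.*

*(i) $|D(t)-g(t)|\le g(t)/2+2\nu$.*

*(ii) Suppose that $t$ maximizes $|D|$ on $(s,e)$, and that $\eta$ is nearest to $t$ among the change points in $(s,e)$. Then*
$$g(t)\,|t-\eta|\le4\nu T^4/\zeta^3,\qquad\text{where }\zeta=\min(t-s,e-t,\Delta).$$

*Proof.* We use (7) only for $O(T^5)$ deterministic vectors and triples, so a union bound lets us assume it throughout.

Fix $s$ and $e$. For $s\le u\le e$, define the centered step
$$\phi_u=\mathbf 1_{(s,u]}-\frac{u-s}{e-s}\mathbf 1_{(s,e]},\qquad\|\phi_u\|^2=v(u).$$
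The CUSUM coefficients are $\phi_u/\|\phi_u\|$. Hence the orthogonal projection $x_u^*$ of $\mu$ onto $V_u=\{\phi_uz:z\in\mathbb H\}$ has squared norm $g(u)$. At $u=s,e$ we have $V_u=\{0\}$, and we set $D(u)=g(u)=0$. Put
$$\ell(x)=\langle x,\varepsilon+\varepsilon'\rangle,\qquad F(x)=2\langle\mu,x\rangle-\|x\|^2+\ell(x).$$
Then $F(x_u^*)=g(u)+\ell(x_u^*)$, and expanding $D$ shows that $|D(u)-F(x_u^*)|\le\nu$. Thus $|D-g|\le\sqrt{\nu g}+\nu$, which proves (i).

For (ii), note that each vector $x\in V_u$ used below satisfies
$$F(x_u^*)-F(x)=\|x_u^*-x\|^2+\ell(x_u^*-x)\ge-\nu/4.$$
Taking $x=0$ gives $F(x_t^*)\ge-\nu/4$. Write $x_t^*=\phi_tz$, and set $x_u=\phi_uz$ with this same $z$. By the maximality of $t$,
$$F(x_u)\le D(u)+\tfrac54\nu\le|D(t)|+\tfrac54\nu\le F(x_t)+3\nu\qquad(s\le u\le e).\tag{8}$$

Cut $(s,e]$ at the change points, and let $(a,b]$ be the piece containing $t$. Write $t=\theta a+(1-\theta)b$, and put
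$$w=x_t-\theta x_a-(1-\theta)x_b=\Big(\mathbf 1_{(a,t]}-\frac{t-a}{b-a}\mathbf 1_{(a,b]}\Big)z.$$
This sequence sums to zero and is supported where $\mu$ is constant, so $\langle\mu,w\rangle=0$. Since $v$ is quadratic,
$$\|x_t\|^2-\theta\|x_a\|^2-(1-\theta)\|x_b\|^2=\frac{(t-a)(b-t)}{e-s}\|z\|^2=\rho\|w\|^2,\qquad\rho=\frac{b-a}{e-s}.$$
Averaging (8) over $u=a,b$, with weights $\theta$ and $1-\theta$, therefore gives
$$\rho\|w\|^2\le\ell(w)+3\nu\le\sqrt\nu\,\|w\|+3\nu.$$
As $\rho\le1$, it follows that $\rho^2\|w\|^2\le7\nu$.

Finally, $\rho\ge\zeta/T$ and $\|z\|^2=g(t)/v(t)\ge4g(t)/T$. Also
$$\min(t-a,b-t)\ge\min(|t-\eta|,\zeta)\ge\zeta|t-\eta|/T.$$
By (1) on $(a,b]$, we obtain $\rho^2\|w\|^2\ge2\zeta^3g(t)|t-\eta|/T^4$, which proves (ii). ∎

**Lemma 5.** *Let $Y=M+Z$ be matrices with $\operatorname{rank}M\le r$. The output $\Pi$ of H-PCA on $YY^\top$ with rank $r$ satisfies*
$$\|(I-\Pi)M\|_{\mathrm F}^2\le C\big\{\sqrt r\,\|\operatorname{diag}(MM^\top)\|_{\mathrm F}+\sqrt r\,\|MZ^\top\|_{\mathrm F}+r\,\|\operatorname{off}(ZZ^\top)\|\big\}.$$

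*Proof.* Let $R$ be the rank-$r$ truncation of the last iterate, so that $(I-\Pi)R=0$. Put
$$G=MM^\top,\quad E=\operatorname{off}(YY^\top-G),\quad H=R-G,\quad\delta=\|\operatorname{diag}(G)\|_{\mathrm F},\quad x=\|\operatorname{off}(H)\|_{\mathrm F}.$$
We use the Eckart–Young theorem: the truncated singular value decomposition is a closest matrix in Frobenius norm among those of at most the given rank.

**Step 1. The off-diagonal error.** The residual never increases, because
$$\|N_{i+1}-R_{i+1}\|_{\mathrm F}\le\|N_{i+1}-R_i\|_{\mathrm F}=\|\operatorname{off}(N_i-R_i)\|_{\mathrm F}\le\|N_i-R_i\|_{\mathrm F}.$$
Hence $\|E-\operatorname{off}(H)\|_{\mathrm F}^2\le\|N_0-G\|_{\mathrm F}^2=\|E\|_{\mathrm F}^2+\delta^2$, that is,
$$x^2\le\delta^2+2\langle E,\operatorname{off}(H)\rangle.$$

We now use a standard decoupling device. Let $S$ be a diagonal matrix of independent uniform signs. The matrix $H-SHS$ has rank at most $4r$, mean $\operatorname{off}(H)$, and mean squared Frobenius norm $2x^2$. Therefore
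$$\langle\operatorname{off}(ZZ^\top),\operatorname{off}(H)\rangle\le\sqrt{8r}\,\|\operatorname{off}(ZZ^\top)\|\,x.$$
The rest of $E$ has Frobenius norm at most $2\|MZ^\top\|_{\mathrm F}$. So
$$x\le\delta+4\|MZ^\top\|_{\mathrm F}+2\sqrt{8r}\,\|\operatorname{off}(ZZ^\top)\|.\tag{9}$$

**Step 2. The lost signal.** Let $\Gamma$ project onto the $2r$ coordinates with the largest $|H_{ii}|$, or onto all coordinates if there are fewer. Since $\operatorname{rank}H\le2r$, Eckart–Young applied to $\operatorname{diag}(H)$ gives $\|\operatorname{diag}(H)(I-\Gamma)\|_{\mathrm F}\le x$. Thus $\|H(I-\Gamma)\|_{\mathrm F}\le\sqrt2\,x$.

The matrix $(I-\Pi)G(I-\Gamma)=-(I-\Pi)H(I-\Gamma)$ has rank at most $r$, so its trace is at most $\sqrt{2r}\,x$. Also $\|\Gamma M\|_{\mathrm F}^2=\operatorname{tr}(\Gamma G)\le\sqrt{2r}\,\delta$. Consequently,
$$\begin{aligned}\|(I-\Pi)M\|_{\mathrm F}^2&=\operatorname{tr}\{(I-\Pi)G(I-\Gamma)\}+\langle(I-\Pi)M,\Gamma M\rangle\\&\le\sqrt{2r}\,x+\tfrac12\|(I-\Pi)M\|_{\mathrm F}^2+\tfrac12\sqrt{2r}\,\delta.\end{aligned}$$
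Rearrange and apply (9). ∎

The last lemma collects routine concentration bounds.

**Lemma 6.** *Let $\mathbf E=\mathbf A-\mathbf P$. Fix $s<t<e$, and put $\mathbf Z=\widetilde{\mathbf E}^{s,e}(t)$ and $Z_j=\mathcal M_j(\mathbf Z)$. For $y\ge1$, each of the following holds with probability at least $1-2e^{-y}$.*

*(i) $|\langle x,\mathbf E\rangle|\le\sqrt y\,\|x\|$, for a fixed tensor sequence $x$.*

*(ii) $|\langle\mathbf Z,\mathbf Z'\rangle|\le Cn\sqrt L\,y$, for an independent copy $\mathbf Z'$.*

*(iii) $\|MZ_j^\top\|_{\mathrm F}^2\le Cp_j\|M\|_{\mathrm F}^2\,y$, for a fixed matrix $M$.*

*(iv) $\|\operatorname{off}(Z_jZ_j^\top)\|\le C(n\sqrt{Ly}+p_jy)$.*

*(v) $\|\Pi\mathbf Z\|_{\mathrm F}^2\le C(r_1r_2r_3+\sum_jp_jr_j+y)$, simultaneously for all orthogonal projections $\Pi_j$ of ranks $r_j$.*

*Proof.* Part (i) is Hoeffding's inequality, since each independent variable occurs at most twice.

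For quadratic forms we use the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). If $\xi$ has independent centered coordinates with bounded sub-Gaussian norms, then for any fixed $G$, with probability at least $1-2e^{-y}$,
$$|\xi^\top G\xi-\mathbb E\,\xi^\top G\xi|\le C(\|G\|_{\mathrm F}\sqrt y+\|G\|y).$$
This also applies to $\mathbf Z$ and to $(\mathbf Z,\mathbf Z')$. Each is the image of such a vector under the map that duplicates symmetric entries, and this map has norm at most $\sqrt2$.

In (ii), the form has mean zero, $\|G\|_{\mathrm F}=n\sqrt L$ and $\|G\|=1$. In (iii), $G$ is positive semidefinite with trace $p_j\|M\|_{\mathrm F}^2$, which bounds the mean and both norms.

For (iv) and (v) we use nets. By comparing volumes, the unit ball of an $N$-dimensional normed space has a $1/8$-net of at most $17^N$ points. Consider a form that is linear in each of at most four arguments. Replacing the arguments one at a time shows that its supremum over the unit balls is at most twice its maximum over these nets. Taking the supremum thus adds to $y$ only a constant times the total dimension.

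For (iv), apply this to $a^\top\operatorname{off}(Z_jZ_j^\top)b$ with $\|a\|,\|b\|\le1$. It has mean zero, because distinct entries in a column of $Z_j$ are independent. Its matrix as a quadratic form is $\operatorname{off}(ab^\top)\otimes I$, with operator norm at most one and squared Frobenius norm at most $n^2L/p_j$.

For (v), use (i) on $\langle\mathbf Z,\mathbf S\times_1V_1\times_2V_2\times_3V_3\rangle$, where $\|\mathbf S\|_{\mathrm F}\le1$, $V_j\in\mathbb R^{p_j\times r_j}$ and $\|V_j\|\le1$. The supremum of this form bounds $\|\Pi\mathbf Z\|_{\mathrm F}$. ∎

## C Proof of Proposition 2

We place the change in one part of the network and the noise in another, and show that H-PCA selects the noise.

**Step 1. The models.** Let $T$ be a multiple of four, $K=1$ and $\eta_1=3T/4$. Divide the nodes into $d-1$ small groups of size $a$ and one large group of size $2h$. The columns of $X$ are the group indicators, scaled to length $C_{\rm gap}\sqrt n$.

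Choose diagonal weight matrices, the same in every layer, so that there are no edges between groups. Within the large group, the edge probability is always $1/2$. Within each small group, loops included, it changes from $0$ to $1$ after time $\eta_1$. Then
$$m_{\max}=1,\qquad\kappa^2=(d-1)a^2L,\qquad\chi_{1,1}=\frac1{a(d-1)}.$$
We use two choices of parameters. The last three columns give orders of magnitude.

| $a$ | $d$ | $h$ | $L$ | $n$ | $\kappa^2\Delta$ | $dn\sqrt L$ |
|---|---|---|---|---|---|---|
| $1$ | $2$ | $T$ | $T^5$ | $T$ | $T^6$ | $T^{7/2}$ |
| $T$ | $T^9$ | $T^{10}$ | $T^{12}$ | $T^{10}$ | $T^{24}$ | $T^{25}$ |

In both cases, $Q(T)-Q(1)$ has rank one and norm $\kappa/(C_{\rm gap}^2n)$, which is of order $T^{3/2}$. Every nonzero $\widetilde Q^{s,e}(t)$ is this matrix times a scalar of modulus at least $1/T$. So Assumption 1 holds.

Assumption 2 holds because $n\sqrt L+d^2+nd+L$ has order $T^5$ in the first model and $T^{19}$ in the second. The first model satisfies the second inequality of Assumption 3, and the second model satisfies the first.

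**Step 2. H-PCA selects the large group.** Condition on $\mathbf A$ and $\mathbf B$, on the event of Proposition 3. In mode 1, every iterate $N_i$ is block diagonal with respect to the groups. The part of $N_0$ on the small groups has norm at most $Ta(a-1)L=o(h\sqrt L)$.

Split the large group in half, and let $V$ be the $h\times h$ block of $N_0$ between the halves. Each entry of $V$ is a sum of $2hL$ centered, uncorrelated products of variance $1/16$. Hence $\mathbb E\|V\|_{\mathrm F}^2=h^3L/8$. Integrating Lemma 6(iv) gives $\mathbb E\|V\|^4\le Ch^4L^2$. Since
$$\|V\|_{\mathrm F}^2\le d\|V\|^2+h\,\sigma_d(V)^2$$
and $d=o(h)$, we get $\mathbb E\,\sigma_d(V)^2\ge h^2L/9$. By the Paley–Zygmund inequality, $\sigma_d(V)\ge h\sqrt L/6$ with probability at least some $c>0$.

Assume this event. The block $V$ is a submatrix of every iterate. So the $d$ leading singular vectors of $N_0$ are supported on the large group, and the update leaves the small groups unchanged. By induction, the same holds for every iterate. Thus $\mathbf U_1$ vanishes whenever its first index lies in a small group.

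**Step 3. Stage II misses the change.** Condition also on $\mathbf B'$. On the event of Step 2, the variables $\langle\mathbf U_1,\mathbf A'(u)\rangle$ are independent and identically distributed. Reversing time in $(s,e]$ preserves their law. It exchanges the scan statistics at $\eta_1$ and at the earlier point $s+e-\eta_1=T/2+o(T)$.

The event $\widetilde\eta_1=\eta_1$ requires the first of these statistics to be strictly larger, so its conditional probability is at most $1/2$. Since $C_\epsilon\log(T)/\kappa^2<1$ for large $T$, the event in (3) fails with probability at least $c/2-o(1)$. ∎
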